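# The Restricted Boltzmann Machine and its Zariski Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted Boltzmann machine is a semialgebraic family of distributions on the $n$-cube. It is often studied through its Zariski closure, which drops all inequalities and admits complex weights. We prove that this relaxation saves only a polynomial factor in the number of hidden nodes. Every positive distribution on the variety with $k$ hidden nodes agrees, to relative error $\varepsilon$ in each coordinate, with an ordinary machine that has $O(kn^8\log^4(k/\varepsilon))$ hidden nodes. No bound on the weights is assumed. The same holds for the modulus and the phase of a complex point, so two standard constructions of neural quantum states are polynomially equivalent. We also determine the tropical variety for all $n$ and $k$, and we show that it lies in the tropical model with $O(kn^5\log n)$ hidden nodes.

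## 1. Introduction

Algebraic statistics studies a model with hidden variables by passing to a larger and simpler object, the complex variety cut out by its equations. This step preserves dimension, but it can add distributions that are far from the model. In this article we measure how much is added in the case of the restricted Boltzmann machine (RBM).

Let $Q=\{0,1\}^n$, with $n\ge2$. Once its $k\geq 1$ hidden nodes are summed out, an RBM gives the state $v\in Q$ the weight

$$\psi(v)\;=\;e^{\ell_0(v)}\prod_{j=1}^k\bigl(1+e^{\ell_j(v)}\bigr),\tag{1}$$

where $\ell_0,\dots,\ell_k$ are affine functions. Cueto, Morton and Sturmfels [CMS10] attached four objects to this formula. The *RBM model* $M^k_n$ consists of the distributions obtained from real $\ell_j$. The *RBM variety* $V^k_n\subset\mathbb P^{2^n-1}$ is its Zariski closure. Since the image of a polynomial map is constructible, $V^k_n$ is also the Euclidean closure of the tensors (1) with complex $\ell_j$. Tropicalizing the parameterization gives the *tropical model* $TM^k_n$, and tropicalizing the variety gives the *tropical variety* $TV^k_n$. The inclusions $M^k_n\subset V^k_n$ and $TM^k_n\subset TV^k_n$ are strict already for $n=3$ and $k=1$.

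The dimension of $M^k_n$, conjectured in [CMS10], was established by Montúfar and Morton [MM17]. Its inequalities are known for $k=1$ [ARSZ15] and for $M^2_3$ [SM18]. Meanwhile, the complex points have become a model in their own right. Carleo and Troyer [CT17] use (1) with complex weights as a quantum state, while Torlai et al. [TMC+18] use two real machines, one for the modulus and one for the phase. Complex hidden nodes allow destructive interference, which real ones do not; see [Hav22].

For mixture models, the passage to the variety changes the expressive power exponentially. Consider the distribution

$$p_\eta(v)\;\propto\;1-(1-\eta)(-1)^{v_1+\dots+v_n},\qquad 0<\eta<1.\tag{2}$$

It has tensor rank two, so it lies in the Zariski closure of the mixtures of two product distributions. As $\eta\to0$ it concentrates on the odd vertices. A mixture with that support needs $2^{n-1}$ components, because the support of a product distribution is a face of the cube. By compactness, no smaller mixture is within a factor $2$ of $p_\eta$ when $\eta$ is small.

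Our main result says that nothing of this kind happens for the RBM. Throughout, $c_0$ is a sufficiently large absolute constant.

**Theorem 1.1.** *Let $0<\varepsilon\le\frac12$ and $K\ge c_0\,k\,n^8\log^4(k/\varepsilon)$. For every strictly positive distribution $p\in V^k_n$ there is a distribution $p'\in M^K_n$ such that*

$$e^{-\varepsilon}p(v)\le p'(v)\le e^{\varepsilon}p(v)\qquad\text{for all }v\in Q.$$

The bound is uniform over the variety. It is nearly linear in $k$, and it stays polynomial when $\varepsilon$ is exponentially small. We derive it from a statement about complex points. Call two points of $\mathbb P^{2^n-1}$ *$\varepsilon$-close* if they have representatives $\psi$ and $e^{f}\psi$ with $|f(v)|\le\varepsilon$ for all $v$. For positive distributions $p_1,p_2$, let $p_1p_2^{\,i}$ be the tensor with modulus $p_1(v)$ and phase $\log p_2(v)$.

**Theorem 1.2.** *Let $\varepsilon$ and $K$ be as in Theorem 1.1.*

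*(a) Every $\psi\in V^k_n$ without zero coordinates is $\varepsilon$-close to $p_1p_2^{\,i}$ for some $p_1,p_2\in M^K_n$.*

*(b) For all $p_1,p_2\in M^k_n$, the tensor $p_1p_2^{\,i}$ is $\varepsilon$-close to a point of $V^K_n$.*

In particular, the measurement distribution $|\psi|^2$ of a complex machine is reproduced by an ordinary machine of polynomially related size (Corollary 5.4). On the tropical side there is no error at all:

**Theorem 1.3.** *If $K\ge c_0\,k\,n^5\log n$ then $TM^k_n\subseteq TV^k_n\subseteq TM^K_n$.*

We have not optimized the exponents, but some power of $n$ is needed (Example 3.2). These results concern expressive power only, and the weights of the simulating machine may be very large.

The closest earlier results that we know concern real functions of a linear form with few values. Martens et al. [MCPZ13] showed that small RBMs approximate all symmetric distributions, and Gu, Huang and Yang [GHY19] reduced the size to $2n+1$. Reinhart and De les Coves [RD26] describe what RBMs simulate efficiently in terms of sums of small ridge functions. These constructions spend hidden nodes on each value of the linear form. We borrow from this work the device of cancelling a convex excess by a quadratic function. A complex hidden node raises further difficulties. It depends on two real linear forms, each with up to $2^n$ values, and its logarithm has singularities that can lie arbitrarily near those values. Moreover, piecewise-linear interpolation would cost a power of $1/\varepsilon$.

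Section 2 shows how to confine a machine to a hyperplane section of the cube. In Section 3 we describe $TV^k_n$ and prove Theorem 1.3. Section 4 cuts the cube into polynomially many hyperplane sections, each of which is small compared with its distance from the singularities. In Section 5 we approximate a complex hidden node on each piece by means of an equal-weight quadrature rule, and we deduce Theorems 1.1 and 1.2.

## 2. Free Energies, Slicings and Flats

We take logarithms, so that Hadamard products become sums. Put $s(t)=\log(1+e^t)$ and $t_+=\max(t,0)$. Distances between functions on $Q$ are measured in the maximum norm, and all constants in $O(\cdot)$ are absolute. We use three families of functions on $Q$:

- $\mathcal F_k$ is the closure in $\mathbb R^Q$ of the set of *free energies* $\ell_0+\sum_{j=1}^k s(\ell_j)$, with real affine $\ell_j$.
- $\mathcal G_k$ is the closure in $\mathbb C^Q$ of the set of all $f$ such that $e^f$ has the form (1) with complex affine $\ell_j$. Thus $e^f\in V^k_n$ for every $f\in\mathcal G_k$.
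- $\mathcal T_k$ is the set of functions $\ell_0+\sum_{j=1}^k(\ell_j)_+$, with real affine $\ell_j$. This is a finite union of closed polyhedral cones, and modulo constants it is $TM^k_n$.

Each family increases with $k$ and is stable under adding affine functions. We have $\mathcal F_k+\mathcal F_l\subseteq\mathcal F_{k+l}$, and likewise for $\mathcal G$ and $\mathcal T$.

As in [CMS10], a *slicing* is a set $\{v\in Q:\ell(v)>0\}$ with $\ell$ real affine. A *flat* is the intersection of $Q$ with an affine subspace of $\mathbb R^n$. Taking a generic combination of its equations, we can write any flat as $F=\{m=0\}$ for a single real affine function $m$. Its indicator function is then

$$\mathbf 1_F=1-\mathbf 1_{\{m>0\}}-\mathbf 1_{\{m<0\}}.\tag{3}$$

The next lemma processes the weights of a slicing one binary digit at a time. This technique is familiar from threshold circuits [HP10].

**Lemma 2.1.** *There is an integer $N=O(n^3\log n)$ with the following property. For every slicing $C$ there are at most $N$ real affine functions $m_1,m_2,\dots$, none vanishing anywhere on $Q$, such that $C=\{m_1>0\}$ and $\sum_j (m_j)_+$ is constant on $Q$.*

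*Proof.* Every slicing can be defined by integer weights of size $2^{O(n\log n)}$ [MTT61]. After reflecting some coordinates, we have $C=\{m_1>0\}$ with $m_1=w\cdot v-t_0$. Here the $w_a$ are integers with $0\le w_a<2^B$, where $B=O(n\log n)$, and $t_0\in\mathbb Z+\frac12$.

We reduce the linear form $w\cdot v$ to zero in $B$ rounds. In each round we subtract, one at a time, the variables $v_a$ whose coefficient is odd, and then we divide by two. For integer-valued $u$ and $t,t'\in\mathbb Z+\frac12$, we have

$$(u+v_a-t)_++(u+1-v_a-t)_+=(u-t)_++(u+1-t)_+,\tag{4}$$

$$(2u-2t'+\tfrac12)_++(2u-2t'-\tfrac12)_+=4(u-t')_+.\tag{5}$$

The first identity holds because $\{v_a,1-v_a\}=\{0,1\}$, and the second because $2u-2t'$ is an odd integer.

If $u^*$ denotes the current linear form, we maintain an identity

$$\sum_j(m_j)_+=\sum_{t\in T}c_t\,(u^*-t)_+,$$

where $c_t>0$ and $T\subset\mathbb Z+\frac12$ is finite. Initially $T=\{t_0\}$. To pass from $u^*=u+v_a$ to $u$, add $c_t(u+1-v_a-t)_+$ to both sides for each $t\in T$, and apply (4). To pass from $u^*=2u$ to $u$, write each $t\in T$ as $2t'\pm\frac12$ with $t'\in\mathbb Z+\frac12$, and add $c_t$ times the other term on the left of (5). Each step adds $|T|$ functions $m_j$, and none of them vanishes on $Q$.

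A subtraction raises the diameter $\Delta$ of $T$ by one. A division replaces it by at most $(\Delta+1)/2$. Hence $\Delta\le n+1$ at the start of every round, and $|T|\le2n+2$ at all times. After at most $(n+1)B$ steps we have $u^*=0$, so the right side is constant. We may take $N=1+2(n+1)^2B$. ∎

**Proposition 2.2.** *Let $C$ be a slicing, $F$ a flat, and $\lambda$ a real affine function.*

*(a) The function $\lambda\mathbf 1_C$ lies in $\mathcal T_N$ and in $\mathcal F_N$.*

*(b) Every real polynomial of degree at most two lies in $\mathcal F_n$.*

*(c) If $f\in\mathcal F_k$ then $\mathbf 1_Ff\in\mathcal F_{k+2N}$.*

*The statements about $\mathcal F$ also hold for $\mathcal G$, with complex $\lambda$ and complex polynomials.*

*Proof.* (a) Take the $m_j$ from Lemma 2.1, and let $\gamma$ be the constant $\sum_j(m_j)_+$. For all large real $R$,

$$(Rm_1+\lambda)_++\sum_{j\ge2}(Rm_j)_+-R\gamma=\lambda\mathbf 1_C .$$

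As $R\to\infty$, each argument tends to $\pm\infty$ at each vertex. So the error made by replacing $(\cdot)_+$ with $s$ tends to zero.

(b) The polynomial is a constant plus $\sum_{a=1}^nv_a\lambda_a$ with $\lambda_a$ affine. The term $v_a\lambda_a$ is the limit of $s(\lambda_a+R(2v_a-1))-Rv_a$.

(c) It suffices to treat $f=\ell_0+\sum_js(\ell_j)$. Write $F=\{m=0\}$ and consider

$$\sum_{j=1}^ks(\ell_j+Rm)\;-\;\mathbf 1_{\{m>0\}}\sum_{j=1}^k(\ell_j+Rm)\;+\;\ell_0\mathbf 1_F .$$

This function lies in $\mathcal F_{k+2N}$ by (3) and part (a). It equals $f$ on $F$, and it tends to zero off $F$ as $R\to\infty$.

In the complex case we keep $R$, $m$ and the $m_j$ real, and we read all formulas modulo $2\pi i$. The limits are unchanged, because $s(w)\to0$ as $\operatorname{Re}w\to-\infty$ and $s(w)-w\to0$ as $\operatorname{Re}w\to+\infty$. ∎

## 3. The Tropical Variety

The variety $V^1_n$ is the first secant variety of the Segre variety $(\mathbb P^1)^n$. Its tropicalization was computed for $n=4$ in [CMS10, §3], where it was found that the $3\times3$-minors of the flattenings are not a tropical basis. Here we describe it for all $n$, working from the parameterization. Related descriptions are known for matrices of rank two [DSS05] and for secants of monomial curves [CL13]. We use the max convention, and we identify $TV^k_n$ with its preimage in $\mathbb R^Q$.

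**Theorem 3.1.** *A function $q:Q\to\mathbb R$ lies in $TV^1_n$ if and only if*

$$q=\ell_0+\ell_+-\sum_{j=1}^rc_j\mathbf 1_{F_j\cap S},\qquad S=\{v\in Q:\theta(v)\in\mathbb Z\},\tag{6}$$

*where $\ell_0,\ell,\theta$ are real affine functions, $0\le r\le n+1$, the $c_j$ are positive, and $\{\ell=0\}\supseteq F_1\supseteq\dots\supseteq F_r$ is a chain of flats. The tropical variety $TV^k_n$ consists of the sums of $k$ such functions.*

*Proof.* Let $\mathbb K$ be the algebraically closed field of Hahn series in $t$ with complex coefficients and real exponents. We use the fundamental theorem of tropical geometry [MS15, Theorem 3.2.3]. It states that the tropicalization of an irreducible subvariety of a torus is the image of its $\mathbb K$-points under $-\mathrm{val}$, and that each fiber of this map is Zariski dense.

The image of the parameterization contains a dense open subset of $V^k_n$. Hence $TV^k_n$ consists of the vectors $-\mathrm{val}\,\psi$, where $\psi$ has no zero coordinate and

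$$\psi(v)=\beta(v)\prod_{j=1}^k(1-\chi_j(v)).$$

Here $\beta$ and the $\chi_j$ are functions of the form $x_0x_1^{v_1}\cdots x_n^{v_n}$ with $x_a\in\mathbb K^*$. This shows that $TV^k_n$ is the $k$-fold Minkowski sum of $TV^1_n$, as is known from [CTY10]. The function $-\mathrm{val}\,\beta$ is an arbitrary real affine function $\ell_0$, so it remains to analyze one factor $1-\chi$.

Every series with leading term $1$ is the exponential of a series of positive valuation. Therefore

$$\chi(v)=t^{-\ell(v)}\,e^{m(v)+2\pi i\theta(v)}\exp(y(v)),$$

where $\ell,m,\theta$ are real affine, and $y$ is affine with coefficients of positive valuation. Let $F_0=\{\ell=m=0\}$. Off $F_0\cap S$ there is no cancellation, and $-\mathrm{val}(1-\chi)=\ell_+$. On $F_0\cap S$ we have $\mathrm{val}(1-\chi)=\mathrm{val}\,y$.

Let $\tau_1<\dots<\tau_r$ be the values of $\mathrm{val}\,y$ on $F_0\cap S$, and put $\tau_0=0$. The set $F_j=\{v\in F_0:\mathrm{val}\,y(v)\ge\tau_j\}$ is a flat, because the coefficient of each power of $t$ in $y(v)$ is affine in $v$. The flats $F_1,\dots,F_r$ are non-empty and strictly decreasing, so $r\le n+1$. This gives (6) with $c_j=\tau_j-\tau_{j-1}$.

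Conversely, suppose that (6) is given. Write $F_j=\{m_j=0\}$, and put $m_{r+1}=1$ and $\tau_j=c_1+\dots+c_j$. Then the choice $m=m_1$ and $y=\sum_{j=1}^rt^{\tau_j}m_{j+1}$ produces $q$. ∎

*Proof of Theorem 1.3.* The case $r=0$ of (6) gives the first inclusion. For the second, reduce the coefficients of $\theta$ modulo $1$ to lie in $[0,1)$. Then $S$ is the disjoint union of the flats $\{\theta=0\},\dots,\{\theta=n\}$. So $q-\ell_0-\ell_+$ is a linear combination of at most $(n+1)^2$ indicators of flats. By (3) and Proposition 2.2(a), we get $q\in\mathcal T_J$ with $J=1+2(n+1)^2N=O(n^5\log n)$. Now add $k$ such functions. ∎

**Example 3.2.** Let $S$ be the set of even vertices. Then $q=-\mathbf 1_S$ lies in $TV^1_n$, as we see by taking $\ell=0$, $F_1=Q$ and $\theta=\frac12\sum v_a$. Suppose that $q\in\mathcal T_K$. The function $q$ is not affine on any of the $\binom n22^{n-2}$ square faces of the cube. Hence each square has an edge that is cut by one of the $K$ slicings $\{\ell_j>0\}$. A slicing cuts $O(2^n\sqrt n)$ edges [ON71], and an edge lies in $n-1$ squares. Thus $K=\Omega(\sqrt n)$.

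The same lower bound applies in Theorem 1.1. Indeed, $\log p_\eta/\log(1/\eta)$ tends to $q$ for the distributions (2), and every element of $\mathcal F_K$ is within $K\log2$ of the closed cone $\mathcal T_K$. ∎

**Remark 3.3.** If $C$ is a slicing, then so is $C\cap\{v_a=1\}$. Hence $\ell_+$ is a linear combination of $n+1$ linear threshold functions. The proof above then shows that each point of $TV^k_n$ is a linear combination of $O(kn^2)$ linear threshold functions, which are the inference functions of $M^1_n$. A recent preprint of Tomar [Tom26, §6] shows that the inner product modulo two needs exponentially many terms in any such combination. By that result, this $0/1$-vector lies in $TV^k_n$ only for exponentially large $k$. We do not use this below.

## 4. A Whitney Partition of the $n$-Cube

We now return from valuations to complex numbers. The function $\log(1+e^w)$ is singular on the set $Z=\pi i\,(2\mathbb Z+1)$. Let $D(w)$ be the distance from $w\in\mathbb C$ to $Z$. Given a complex affine function $z$, we want to cut $Q$ into few flats, on each of which $z$ varies much less than $D(z)$.

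The values $z(v)$ may be arbitrarily near to $Z$ or arbitrarily far from it. Nevertheless, they occupy few scales. The real case of the following lemma is due to Goemans; see [Rad98].

**Lemma 4.1.** *Let $y$ be a complex affine function. The numbers $|y(v)|$, for $v\in Q$, meet only $O(n\log n)$ of the intervals $[2^a,2^{a+1})$, $a\in\mathbb Z$.*

*Proof.* Use every second occupied interval to select vertices $u_1,\dots,u_m$ with $0<|y(u_{j+1})|\le\frac12|y(u_j)|$. The $2^m$ subset sums of the numbers $y(u_j)$ are distinct. Hence so are the subset sums of the vectors $(1,u_j)$, and these lie in $\{0,\dots,m\}^{n+1}$. Thus $2^m\le(m+1)^{n+1}$, which gives $m=O(n\log n)$. ∎

Hansen and Podolskii [HP10] used successive truncations of the weights to write a slicing as a disjoint union of polynomially many flats. We combine their idea with the stopping rule of a Whitney decomposition.

**Theorem 4.2.** *Let $z$ be a complex affine function whose coefficients have imaginary parts in $[-\pi,\pi]$, and suppose that $z(v)\notin Z$ for all $v\in Q$. Then $Q$ is a disjoint union of $O(n^4\log n)$ flats $F$, each having a center $c\in\mathbb C\setminus Z$ such that*

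$$|z(v)-c|\le D(c)/24\qquad\text{for all }v\in F.$$

*Proof.* List the $r=2n+2$ real and imaginary parts of the coefficients of $z$. Write $j\in\mathbb Z$ as $j=ra+b$ with $0\le b<r$. Define $z_j$ by rounding the first $b$ numbers on the list toward zero to multiples of $2^{-a-1}$, and the others toward zero to multiples of $2^{-a}$. Let $\delta_j=2^{-a}(r-b/2)$ be the sum of the $r$ mesh sizes, and put $\eta_j=\delta_j-\delta_{j+1}=2^{-a-1}$. On $Q$ we have

$$|z-z_j|\le\delta_j,\qquad |z_{j+1}-z_j|\le\eta_j,\qquad|\operatorname{Im}z_j|\le\pi(n+1).$$

The function $z_{j+1}-z_j$ takes at most two values, since at most one coefficient changes. We also have $r\eta_j\le\delta_{j+1}\le2r\eta_j$.

Say that $v$ is *resolved at step $j$* if $D(z_j(v))\ge24\delta_j$. In that case

$$D(z_{j+1}(v))\ge24\delta_j-\eta_j\ge24\delta_{j+1},$$

so $v$ stays resolved. Since $|D(z_j(v))-D(z(v))|\le\delta_j$ and $D(z(v))>0$, each vertex is resolved for $j\gg0$ and unresolved for $j\ll0$. Thus there is a unique $j$ such that $v$ is unresolved at step $j$ and resolved at step $j+1$. Give $v$ the label

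$$(j,c',c)=(j,\,z_j(v),\,z_{j+1}(v)).$$

Whether a vertex is resolved at steps $j$ and $j+1$ depends only on the values of $z_j$ and $z_{j+1}$ there. So, if the label $(j,c',c)$ occurs, then the vertices that carry it form the entire flat $\{z_j=c',\,z_{j+1}=c\}$. On this flat we have $|z-c|\le\delta_{j+1}\le D(c)/24$.

It remains to count the labels. Let $\omega$ be a point of $Z$ nearest to $c$. The bound on $\operatorname{Im}c$ leaves $O(n)$ choices for $\omega$. The definition of $j$ gives

$$24\delta_{j+1}\le|c-\omega|<24\delta_j+\eta_j=24\delta_{j+1}+25\eta_j.\tag{7}$$

Hence a vertex $v$ with this label satisfies $23\delta_{j+1}\le|z(v)-\omega|\le50\delta_{j+1}$. The sequence $\delta_j$ is decreasing and is halved every $r$ steps. So Lemma 4.1, applied to $z-\omega$, leaves $O(n^2\log n)$ choices of $j$ for each $\omega$.

Now fix $\omega$ and $j$. The point $c$ belongs to the lattice $\eta_j\mathbb Z[i]$. By (7) it lies in an annulus of radius $O(n)\eta_j$ and width $25\eta_j$, which contains $O(n)$ lattice points. Given $c$, there are at most two choices for $c'$. The product of these counts is $O(n^4\log n)$. ∎

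## 5. Equal-Weight Quadrature and Complex Hidden Nodes

On each flat of Theorem 4.2 we must approximate an analytic function with exponential accuracy. The obstacle is that every term $s(\ell_j)$ in a free energy has coefficient $1$. We therefore encode the function in the positions of the biases. These are obtained from the classical observation that adding a polynomial without zeros in the unit disc to its reverse puts all zeros on the unit circle. In the next lemma, $s$ denotes the holomorphic extension to the strip $|\operatorname{Im}t|<\pi$.

**Lemma 5.1.** *Let $d\ge1$ be an integer, and let $a$ be real with $|a|\le\frac1{24}$. There are a multiset $\Sigma$ of $O(d^2)$ real numbers and a real quadratic polynomial $P$ such that*

$$\Bigl|a\cos t-P(t)-\sum_{\sigma\in\Sigma}s(t-\sigma)\Bigr|=O(e^{-d})\qquad\text{for }|\operatorname{Re}t|\le d+5,\ \ |\operatorname{Im}t|\le1.$$

*Proof.* Put $b=-a\sinh\pi$, so that $|b|\le\frac12$. Define

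$$E(x)=\sum_{m=0}^d\frac{(-bx)^m}{m!},\qquad G(x)=E(x)+x^{2d+1}E(1/x).$$

On the closed unit disc we have $|E-1|\le e^{1/2}-1<1$, so the quotient $x^{2d+1}E(1/x)/E(x)$ is holomorphic there. It has modulus one on the circle and vanishes at $0$. Hence its modulus is less than one in the open disc, and $G$ has no zeros in the open disc. Since $G(x)=x^{2d+1}G(1/x)$ and $G(0)=1$, we can write

$$G(x)=\prod_{j=1}^{2d+1}(1-xe^{-i\sigma_j})\qquad\text{with }\sigma_j\in\mathbb R.$$

Let $\rho_m=\sum_je^{-im\sigma_j}$. We compare $\log G=-\sum_{m\ge1}\rho_mx^m/m$ with $G=e^{-bx}+O(x^{d+1})$. This gives $\rho_1=b$ and $\rho_2=\dots=\rho_d=0$.

Let $\Sigma_\infty$ be the multiset of all $\sigma_j+2\pi l$ with $l\in\mathbb Z$. The logistic density $s''(t)=1/(4\cosh^2(t/2))$ has Fourier transform $\pi\xi/\sinh(\pi\xi)$. By Poisson summation and analytic continuation, for $|\operatorname{Im}t|\le1$ we have

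$$\sum_{\sigma\in\Sigma_\infty}s''(t-\sigma)=\frac1{2\pi}\sum_{m\in\mathbb Z}\frac{\pi m}{\sinh\pi m}\,\rho_me^{imt}=\frac{2d+1}{2\pi}-a\cos t+O(e^{-2d}).$$

Here the terms with $|m|>d$ contribute $O(d^2e^{-(\pi-1)d})=O(e^{-2d})$, because $|\rho_m|\le2d+1$.

Let $\Sigma$ consist of the $O(d^2)$ elements of $\Sigma_\infty$ with $|\sigma|\le4d+5$. We have $s''(t)=O(e^{-|\operatorname{Re}t|})$ for $|\operatorname{Im}t|\le1$, so the discarded terms contribute $O(de^{-3d})$ on the given rectangle. Now integrate twice along the segment from $0$ to $t$. The constants of integration are real, and the error becomes $O(d^2e^{-2d})=O(e^{-d})$. ∎

**Lemma 5.2.** *Let $h$ be holomorphic near the closed disc of radius $4$ about $0$, with $|h|\le2$ on that disc. Let $\zeta$ be a complex affine function with $|\zeta|\le\frac13$ on a flat $F$, let $\lambda$ be real affine, and put $f=\lambda+\operatorname{Re}h(\zeta)$ on $F$. For each integer $d\ge1$ there are $f_1\in\mathcal F_J$ and $f_2\in\mathcal G_J$, with $J=O(n^3\log n+d^4)$, which vanish off $F$ and satisfy*

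$$|f_1-f|+|f_2-if|=O(d^2e^{-d})\qquad\text{on }F.$$

*Proof.* The Taylor coefficients of $\arcsin$ are non-negative and sum to $\pi/2$. The $m$th Taylor coefficient of $h$ has modulus at most $2\cdot4^{-m}$. Therefore

$$h(\arcsin X+i\arcsin Y)=\sum_{j,l}b_{jl}X^jY^l,\qquad\sum_{j,l}|b_{jl}|\le2\sum_{m\ge0}(\pi/4)^m<10.$$

Write $\zeta=x+iy$, and substitute $X=\sin x$ and $Y=\sin y$. On $F$ we have $|X|,|Y|\le\frac13$, so truncation at total degree $d$ causes an error $O(3^{-d})$.

Each remaining product $\sin^jx\,\sin^ly$ is a combination of exponentials $e^{i(\mu x+\nu y)}$, with integers $|\mu|+|\nu|\le d$ and with coefficients whose moduli sum to one. Taking real parts, we find that $\operatorname{Re}h(\zeta)$ is within $O(3^{-d})$, on $F$, of a sum of $O(d^2)$ terms

$$a\cos t,\qquad t=\mu x+\nu y+\varphi,\qquad|\varphi|\le\pi,$$

where the amplitudes $|a|$ sum to less than $10$. Splitting terms adds only $O(1)$ summands and ensures that each $|a|\le\frac1{24}$. Each $t$ is a real affine function of $v$, and $|t|\le d/3+\pi$ on $F$.

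Apply Lemma 5.1 to every term. This approximates $f$ on $F$, with error $O(d^2e^{-d})$, by $O(d^4)$ terms $s(t-\sigma)$ plus one polynomial of degree at most two in $v$. Parts (b) and (c) of Proposition 2.2 now give $f_1$.

To obtain $f_2$, use the identity

$$ia\cos t=\frac{a}{2\sinh1}\Bigl(\cos\bigl(t-\tfrac\pi2+i\bigr)-\cos\bigl(t-\tfrac\pi2-i\bigr)\Bigr).$$

For $v\in F$, both arguments on the right lie in the rectangle of Lemma 5.1. We conclude as before, using the complex version of Proposition 2.2. ∎

We can now simulate one complex hidden node on the whole cube.

**Theorem 5.3.** *Let $z$ be a complex affine function such that $1+e^z$ has no zero on $Q$. There is a function $L:Q\to\mathbb C$ with $e^L=1+e^z$ that has the following property. Let $\kappa\in\mathbb C$ with $|\kappa|\le1$, let $d\ge1$ be an integer, and put $f=\operatorname{Re}(\kappa L)$. Then $f$ is within $O(d^2e^{-d})$ of $\mathcal F_J$, and $if$ is within $O(d^2e^{-d})$ of $\mathcal G_J$, where*

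$$J=O\bigl(n^4\log n\cdot(n^3\log n+d^4)\bigr).$$

*Proof.* Changing the coefficients of $z$ by multiples of $2\pi i$ does not alter $e^z$ on $Q$, so we may apply Theorem 4.2. Fix one of its flats $F$, with center $c$. Choose a holomorphic branch $g$ of $\log(1+e^w)$ on the disc $|w-c|<D(c)$, and define $L=g(z)$ on $F$.

For $w=x+iy$ we have

$$|\cosh(w/2)|^2=\sinh^2(x/2)+\cos^2(y/2)\ge D(w)^2/\pi^2.$$

On the disc $|w-c|\le D(c)/2$ we have $D(w)\ge D(c)/2$. So $g''(w)=1/(4\cosh^2(w/2))$ has modulus at most $\pi^2/D(c)^2$ there. Put

$$h(\zeta)=g(w)-g(c)-g'(c)(w-c),\qquad w=c+D(c)\zeta/8 .$$

Taylor's formula gives $|h|\le\pi^2/8<2$ for $|\zeta|\le4$.

The affine function $\zeta=8(z-c)/D(c)$ satisfies $|\zeta|\le\frac13$ on $F$. On that flat, $f$ is a real affine function plus $\operatorname{Re}(\kappa h(\zeta))$, so Lemma 5.2 applies to $\kappa h$. Add the resulting functions over the $O(n^4\log n)$ flats. Their supports are disjoint, so the errors do not accumulate. ∎

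*Proof of Theorem 1.2.* Choose $d=O(\log(k/\varepsilon))$ so that the errors in Theorem 5.3 are at most $\varepsilon/(6k)$. Then $k(J+1)\le K$ if $c_0$ is large enough.

(a) By density, $\psi$ is $\varepsilon/3$-close to a tensor of the form (1) with complex $\ell_j$. Apply Theorem 5.3 to each of its $k$ factors, once with $\kappa=1$ and once with $\kappa=-i$. Adding the results and $\ell_0$, we find that some logarithm of this tensor is within $\varepsilon/3$ of $\mathcal F_K+i\mathcal F_K$. Replace the two elements of $\mathcal F_K$ by actual free energies, each within $\varepsilon/6$. Their normalized exponentials are the required $p_1$ and $p_2$.

(b) We have $\log p_1\in\mathcal G_k$ and $\log p_2=\ell_0+\sum_js(\ell_j)$ with real $\ell_j$. Theorem 5.3, with $z=\ell_j$ and $\kappa=1$, puts $i\,s(\ell_j)$ within $\varepsilon/(6k)$ of $\mathcal G_J$. Hence $\log p_1+i\log p_2$ is within $\varepsilon$ of $\mathcal G_K$. ∎

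*Proof of Theorem 1.1.* Apply the proof of Theorem 1.2(a) to $p$ with $\varepsilon/2$ in place of $\varepsilon$, which affects only the choice of $c_0$. Taking moduli shows that $p$ is within a factor $e^{\varepsilon/2}$ of a multiple of $p_1$. Both distributions sum to one, so $p'=p_1$ is as required. ∎

Torlai et al. use the form $p_1^{1/2}p_2^{\,i/2}$. Theorem 1.2 holds for it as well: square $p_1$ and $p_2$ in (a), and take $\kappa=\frac12$ for both distributions in (b). The next statement also covers tensors with zero coordinates.

**Corollary 5.4.** *Let $\varepsilon$ and $K$ be as in Theorem 1.1. Let $\psi$ be any point of $V^k_n$, and let $p$ be the distribution proportional to $|\psi|^2$. Then some $p'$ in the Euclidean closure of $M^{2K}_n$ satisfies $e^{-4\varepsilon}p\le p'\le e^{4\varepsilon}p$. In particular, $p$ and $p'$ have the same support.*

*Proof.* If $\psi$ has no zero coordinate, take $p'\propto p_1^2$ with $p_1$ from Theorem 1.2(a). Such $\psi$ are dense in $V^k_n$, and $K$ does not depend on $\psi$. The general case follows by compactness of the simplex. ∎

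Finally, we show that the error in Theorem 1.2(a) cannot be removed. The argument counts algebraic conjugates, in the manner of Heintz and Sieveking [HS80].

**Proposition 5.5.** *Suppose that $|\psi|\in V^K_n$ for every $\psi\in V^1_n$ without zero coordinates. Then $K+1\ge2^{n-1}/\bigl((n+1)(n+3)\bigr)$.*

*Proof.* Choose a real affine function $\ell$ that is injective on $Q$. For $\tau>0$, the tensor $1+i\sqrt\tau\,e^{\ell}$ has modulus $\bigl(\sqrt{1+\tau e^{2\ell(v)}}\,\bigr)_{v\in Q}$. The equations of $V^K_n$ remain valid when this curve is continued analytically in $\tau$. Its $2^n$ branch points are distinct, so continuation can change the signs of any set of coordinates. At $\tau=0$ we obtain all vectors in $\{\pm1\}^Q$.

By density, the real parts of the tensors (1) with $K$ complex hidden nodes realize all $2^{2^n}$ strict sign patterns. In terms of the exponentiated weights, these real parts are polynomials of degree at most $A=(n+1)(K+1)$ in $2A$ real variables. Warren [War68] proved that $m$ polynomials of degree at most $A$ in $l\le m$ variables have at most $(4eAm/l)^l$ strict sign patterns. Hence either $2A>2^n$ or $2^{2^n}\le(2e\,2^n)^{2A}$. In both cases $2^n\le2A(n+3)$. ∎

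This argument does not apply to the positive points of the variety itself, and we leave that case open.

**Question 5.6.** Is every distribution in $V^k_n$ a limit of distributions in $M^K_n$, for some $K$ bounded by a polynomial in $n$ and $k$ alone?
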